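# Shortest path with acceleration constraints: computing the optimal time to a given precision is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bounded Acceleration Shortest Path Problem (BASP) asks for the fastest motion of a vehicle between two nodes of a directed graph whose arcs carry speed and acceleration limits. Nodes and arcs may be visited repeatedly. Ardizzoni, Consolini, Laurini and Locatelli proved that BASP is NP-hard and, for integer data, solvable in pseudo-polynomial time. We prove that computing the optimal time within a given tolerance is PSPACE-complete, when data and tolerance are written in binary. In particular, the exact decision problem is PSPACE-hard, and it is not in NP unless NP = PSPACE. Hardness holds for any two fixed distinct pairs of acceleration bounds, on planar graphs of treewidth two with a common speed limit. We also give instances with $O(n^2)$ arcs in which every optimal path runs through $2^n-1$ different cycles. Finally, we show that the minimum-cost path problem in time-dependent networks without waiting is PSPACE-complete for constant binary transit times and convex quadratic costs.

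**Keywords** Shortest path · Speed planning · PSPACE-completeness · Time-dependent networks

## 1 Introduction

In the Shortest Path Problem (SPP) with nonnegative costs, removing a cycle from a path never increases its cost. Hence some optimal path is elementary, and it can be written down and checked quickly. This property may fail when the cost of an arc depends on the state in which the arc is entered.

Time-dependent networks are a classical example. If waiting is forbidden, it can pay to run along a cycle in order to reach an arc later [15]. The minimum-cost version of this problem is NP-hard and admits a pseudo-polynomial algorithm for integer transit times [1]. The effect of limits and penalties on waiting is studied in [13].

In other variants the state is the speed of a vehicle. NP-hardness results for routing one train with limited acceleration are given in [11, 14]. Motivated by automated guided vehicles in warehouses, Ardizzoni, Consolini, Laurini and Locatelli [3, 4] introduced the Bounded Acceleration SPP (BASP). Each arc has a length, a speed limit and acceleration bounds, and a vehicle has to move from rest to rest in minimum time. Here a cycle can be useful as a run-up. In [3] it is proved that BASP is NP-hard, that it has a pseudo-polynomial algorithm for integer data, and that cycles are useless if all arcs have the same acceleration bounds.

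These results do not determine the complexity of BASP. The problem is called NP-complete in passing in [3, Sect. 4.2], but membership in NP is not proved there, and the bound given on the number of arcs of an optimal path is only pseudo-polynomial. Membership is plausible. In the relevant part of a run-up the squared speed is a counter that only increases. Whether such a counter can reach a given value is a question in NP, because it suffices to specify how many times each arc is used. Reachability remains in NP even for a counter with decrements and zero tests [12].

In this paper we show that BASP is much harder. Computing its optimal value within a tolerance given in binary is PSPACE-complete. Hardness holds as soon as two distinct pairs of acceleration bounds are available, whatever their values, and even on planar graphs of treewidth two with a common speed limit. With one pair the problem is in NP by [3], so the number two is best possible unless NP = PSPACE. Under the same assumption, BASP has no short certificates and no compact mixed-integer linear formulation. We also prove, unconditionally, that optimal paths cannot always be described concisely by concatenating and repeating sub-paths.

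The closest hardness result that we know is due to Fearnley and Jurdziński [10], who proved that reachability in bounded one-counter automata is PSPACE-complete. From that work we borrow the device of storing nested levels of a computation in the digits of one counter. Their automata can decrease the counter and compare it with constants at every step. In our instances the counter never decreases and is compared with a constant only once, at the end. We obtain all other tests from the objective function, by extrapolating a quadratic cost from three values of the counter. One such test needs the support of a stronger test, but can in turn support two weaker ones. Thus $n$ levels provide $2^n-1$ tests. The halving pattern is that of Savitch's theorem [16]. Replacing many tests by one final condition is also a known theme for vector addition systems, where several counters are available [9].

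Section 2 defines the problem. Section 3 recalls the optimal speed profile along a path and gives a polynomial-space algorithm. Section 4 contains the hardness proof: Sect. 4.1 treats an auxiliary problem with quadratic costs, and Sect. 4.2 reduces it to BASP. Section 5 presents the consequences, including one for time-dependent networks. Two technical lemmas are proved in the Appendix.

## 2 Problem description

An instance of BASP consists of a directed graph $G=(V,A)$, two distinct nodes $o,d$ and, for each arc $e$, the following rational numbers, written in binary:

- a length $\ell_e>0$;
- a speed limit $v_e^{\max}>0$;
- acceleration bounds $a_e^{\min}<0<a_e^{\max}$.

A *path* is a sequence of consecutive arcs from $o$ to $d$. Nodes and arcs may repeat, as they may in the paths over which the algorithms of [3] optimize. We assume that a path exists.

Let $s$ be the distance traveled along a path $P$. A *profile* is an absolutely continuous function $w(s)$, the squared speed, which vanishes at both ends of $P$ and satisfies, along each arc $e$,

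$$0\le w\le (v_e^{\max})^2,\qquad 2a_e^{\min}\le w'\le 2a_e^{\max}.$$

We denote by $T(P)$ the minimum of $\int ds/\sqrt{w(s)}$ over all profiles, and we set $T^*=\min_P T(P)$. The *type* of arc $e$ is the pair $(a_e^{\max},a_e^{\min})$.

Traveling times are sums of square roots, whose exact comparison is a numerical problem of its own, even for a fixed path. We therefore consider the following version.

**Gap-BASP.** Given an instance and rational numbers $\tau,\delta>0$ in binary, answer yes if $T^*\le\tau$ and no if $T^*\ge\tau+\delta$. In the remaining case either answer is allowed.

By bisection, Gap-BASP is polynomially equivalent to computing $T^*$ within a given tolerance. We call it PSPACE-complete if it can be answered in polynomial space and every language in PSPACE reduces to it in polynomial time, through instances that avoid the remaining case. Hardness of Gap-BASP implies hardness of the *exact decision problem*, which asks whether $T^*\le\tau$.

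**Remark 2.1** If all arcs have the same type, some optimal path is elementary [3, Proposition 5.4]. Gap-BASP is then in NP, since one can guess this path and evaluate its traveling time numerically.

## 3 Minimum traveling time in polynomial space

We use the description of the optimal profile along a fixed path given in [3, Sect. 3] and [8]. Let $F$ be obtained by starting from $0$ at $o$ and moving forward with slope $2a_e^{\max}$, truncating at the squared speed limits. Let $B$ be obtained in the same way by starting from $0$ at $d$ and moving backward, with rate of increase $2|a_e^{\min}|$. Then the optimal profile is

$$w=\min\{F,B\}.\tag{1}$$

We call $2a_e^{\max}\ell_e$ the *gain* of arc $e$. It is the increase of the squared speed along $e$ under full acceleration.

**Proposition 3.1** *Gap-BASP can be answered in polynomial space.*

*Proof* We use the extended graph of [3, Sect. 4.2] without storing it. Let $q$ be a common denominator of all numbers $(v_e^{\max})^2$, $2a_e^{\max}\ell_e$ and $2a_e^{\min}\ell_e$. By (1), the optimal squared speeds at the nodes of any path are multiples of $1/q$.

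Let $V'$ be the set of pairs $(i,w)$, where $i\in V$ and $w$ is a multiple of $1/q$ between $0$ and $\max_e (v_e^{\max})^2$. For each arc $e=(i,j)$, join $(i,w)$ to $(j,w')$ if

$$w,w'\le (v_e^{\max})^2,\qquad 2a_e^{\min}\ell_e\le w'-w\le 2a_e^{\max}\ell_e.$$

The cost of this arc is the minimum time to traverse $e$ with these boundary values. It is positive, and it is a rational combination of at most three square roots of rational numbers. The value $T^*$ is the distance from $(o,0)$ to $(d,0)$, so it is attained by a path with fewer than $|V'|$ arcs. Moreover, $\log|V'|$ is polynomial in the input size.

A nondeterministic machine guesses at most $|V'|$ arcs, one at a time. It stores only the current node, the number of steps and the sum of the costs, each computed with a fixed number of binary digits and error at most $\delta/(4|V'|)$. It accepts if it reaches $(d,0)$ with a sum of at most $\tau+\delta/2$. This machine answers correctly and uses polynomial space. The claim follows from Savitch's theorem NPSPACE = PSPACE [16]. □

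## 4 Complexity results

We first prove hardness for an auxiliary problem with an increasing counter and quadratic costs. We then realize the counter as the squared speed of a vehicle.

### 4.1 Walks with quadratic costs

An instance of the *Quadratic Walk Problem* (QWP) consists of a directed graph $H$, possibly with parallel arcs, a node $h$, and a positive integer $W$. Each arc $e$ has a positive integer *gain* $b_e$ and a *cost* $c_e(x)$, which is a polynomial of degree at most two with integer coefficients. All numbers are written in binary.

For a walk $\pi=(e_1,\dots,e_k)$ from $h$ to $h$, the *counter* takes the values $x_0=0$ and $x_i=x_{i-1}+b_{e_i}$, and

$$\operatorname{cost}(\pi)=\sum_{i=1}^k c_{e_i}(x_{i-1}).$$

The walk is *exact* if $x_k=W$. QWP asks whether there is an exact walk of cost at most $0$.

We call $H$ a *flower* if it is a union of *petals* that share only $h$. A petal is a chain of stages leading from $h$ back to $h$, and a stage consists of one arc or two parallel arcs. A traversal of a petal is a *lap*.

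We reduce from the following *rewriting problem*. A rule $\rho=(I,\sigma,\sigma')$ consists of a set $I\subseteq\{0,\dots,n-1\}$ and two vectors $\sigma,\sigma'\in\{0,1\}^I$. It applies to $u\in\{0,1\}^n$ if $u|_I=\sigma$, and it replaces these bits by $\sigma'$. Given a list of rules and a vector $u^f$, the problem asks whether $u^f$ can be reached from the zero vector.

This problem is PSPACE-hard by the usual argument for propositional planning [5]. Take a polynomial-space Turing machine with a unique accepting configuration. Use one bit for each pair (cell, symbol) and one for each pair (cell, state), the latter marking the head. A transition at a given cell is then a rule on at most four bits. Complementing the bits that are initially $1$ makes the initial vector zero.

We add the empty rule, which changes nothing, and set $N=2^n-1$. Then $u^f$ is reachable if and only if it is reachable in exactly $N$ steps.

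The idea of the reduction is as follows. The counter should store the current vector, multiplied by a large number $E$. Each lap guesses the stored value $p$ and should pay a multiple of $(x-Ep)^2$. No arc cost can refer to $p$, so the lap guesses $p$ three times and writes the guesses into the low digits of the counter. If the guesses agree, they cancel out, and three quadratic costs add up to the desired penalty. Agreement is enforced by the penalties of other laps, which have much larger weights.

**Records.** Set

$$M=2^{n+2},\qquad S=2^nM^{2n},\qquad Q=2^{n+1}S,\qquad E=Q^{2n}.$$

The *code* of an integer vector $(u,z,t)\in\mathbb Z^n\times\mathbb Z^n\times\mathbb Z$ is

$$\langle u,z,t\rangle=\sum_{i=0}^{n-1}u_iM^i+\sum_{i=0}^{n-1}z_iM^{n+i}+tM^{2n}.$$

The vector is a *record* if $u,z\in\{0,1\}^n$. Distinct records have distinct codes, and the code of a record with $0\le t\le N$ lies in $[0,S)$. The part $z$ serves as a binary clock and $t$ counts the steps. The target is

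$$W=E\,\langle u^f,(1,\dots,1),N\rangle .$$

Fix a *level* $j\in\{0,\dots,n-1\}$ and a rule $\rho=(I,\sigma,\sigma')$. A record is *admissible* for $(j,\rho)$ if

$$u|_I=\sigma,\qquad z_0=\dots=z_{j-1}=1,\qquad z_j=0,\qquad 0\le t\le N.$$

The *increment* $\mathbf r_{j\rho}$ is the vector with the following parts:

- its $u$-part is $\sigma'-\sigma$ on $I$ and $0$ elsewhere;
- its $z$-part is $-1$ in positions below $j$, $+1$ in position $j$, and $0$ above;
- its $t$-part is $1$.

Adding $\mathbf r_{j\rho}$ to an admissible record applies the rule, advances the clock by one, and gives a record. Let $r_{j\rho}=\langle\mathbf r_{j\rho}\rangle$. Since $M\ge8$, we have $r_{j\rho}>\frac67M^{2n}$, and hence

$$r_{j\rho}-1>\tfrac12M^{2n}>9n.\tag{2}$$

**Gains.** A record with $0\le t\le N$ has $3n$ bits: those of $u$, those of $z$, and the binary digits of $t$. Its code is a weighted sum of these bits, with weights less than $S$. Admissibility fixes some bits and leaves the others free.

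A *selector* for $(j,\rho)$ with multiplier $\mu$ is a chain of $3n$ stages, one for each bit. The stage of a bit of weight $\omega$ has an arc of gain $E+\mu\omega y$ for each value $y\in\{0,1\}$ allowed by admissibility. A traversal of the selector chooses an admissible record. If its code is $p$, the traversal has gain $3nE+\mu p$.

Let $g_j=Q^{2j}$ and $g'_j=Q^{2j+1}$, so that

$$(g_j+g'_j)S\le 2Q^{2n-1}S<E.\tag{3}$$

The flower has one petal for each pair $(j,\rho)$. It consists of three selectors for $(j,\rho)$, with multipliers $g_j$, $g'_j$ and $-(g_j+g'_j)$, followed by one arc of gain $(r_{j\rho}-9n)E$. All gains are positive by (2) and (3). A lap that chooses the codes $p_1,p_2,p_3$ has gain

$$E\,r_{j\rho}+g_j(p_1-p_3)+g'_j(p_2-p_3).\tag{4}$$

By (2) and (3), this exceeds $EM^{2n}/2$. Since $W<ES$, *an exact walk has fewer than $2^{n+1}$ laps*.

**Costs.** Writing $g=g_j$ and $g'=g'_j$, define

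$$\lambda_{j1}=g'(E+g)(E+g+g'),\qquad \lambda_{j2}=-(g+g')E(E+g+g'),\qquad \lambda_{j3}=gE(E+g).$$

Up to a common factor, these are the Lagrange coefficients for extrapolating a quadratic from the points $0$, $g$, $g+g'$ to the point $-E$. Explicitly, for all $x$ and $p$,

$$\lambda_{j1}x^2+\lambda_{j2}(x+gp)^2+\lambda_{j3}\big(x+(g+g')p\big)^2=gg'(g+g')\,(x-Ep)^2,\tag{5}$$

as can be checked by comparing the coefficients of $x^2$, $xp$ and $p^2$.

Let $K=2^{n+3}E^3W^2$. In a petal of level $j$, the arcs of the first stage of the $i$-th selector, $i=1,2,3$, have cost

$$K^j\lambda_{ji}\big(x-3n(i-1)E\big)^2.$$

All other arcs have cost $0$. Thus a lap entered with counter $x$ costs

$$K^j\big[\lambda_{j1}x^2+\lambda_{j2}(x+g_jp_1)^2+\lambda_{j3}(x+g_jp_1+g'_jp_2)^2\big].\tag{6}$$

Only the middle term can be negative, and $|\lambda_{j2}|\le 2E^3$. In an exact walk, $x+g_jp_1$ lies in $[0,W]$, because it is at least $x$ and at most the counter at the end of the first selector. Therefore

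$$\text{in an exact walk, a lap of level } j \text{ costs at least } -2E^3W^2K^j.\tag{7}$$

All numbers have $O(n^4)$ digits, and the instance can be built in polynomial time.

A lap is *consistent* if $p_1=p_2=p_3$. It is *correct* if, in addition, it is entered with counter $Ep_1$. By (5) and (6), a consistent lap of level $j$ costs $0$ if it is correct and at least $K^j$ otherwise. By (4), a correct lap that chooses the record $\mathbf p$ ends with counter $E\langle\mathbf p+\mathbf r_{j\rho}\rangle$.

**Lemma 4.1** *Suppose that a block of consecutive laps of an exact walk takes the counter from $E\langle\mathbf p\rangle$ to $E\langle\mathbf p'\rangle$, where $\mathbf p$ and $\mathbf p'$ are records. Then:*

(i) *for each level $i$, the sums of $p_1-p_3$ and of $p_2-p_3$ over the laps of level $i$ in the block are both zero;*

(ii) *the increments of the laps in the block add up to $\mathbf p'-\mathbf p$.*

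*Proof* We use the following fact twice. If integers $y_0,\dots,y_m$ satisfy $\sum_i y_iD^i=0$ for an integer $D\ge2$, and $|y_i|<D$ for $i<m$, then they all vanish. This follows by reducing modulo $D$ repeatedly.

Let $s_i,s'_i$ be the two sums in (i), and let $\mathbf r$ be the sum of the increments. By (4),

$$\sum_{i=0}^{n-1}\big(s_iQ^{2i}+s'_iQ^{2i+1}\big)+Q^{2n}\langle\mathbf p+\mathbf r-\mathbf p'\rangle=0 .$$

The block has fewer than $2^{n+1}$ laps, so $|s_i|,|s'_i|<2^{n+1}S=Q$. The fact with $D=Q$ gives (i) and $\langle\mathbf p+\mathbf r-\mathbf p'\rangle=0$. The entries of the $u$- and $z$-parts of $\mathbf p+\mathbf r-\mathbf p'$ have absolute value at most $2^{n+1}<M$. The fact with $D=M$ gives (ii). □

**Lemma 4.2** *An exact walk has cost $0$ if all its laps are correct, and positive cost otherwise.*

*Proof* The first claim is clear. For the second, let $j$ be the highest level of an incorrect lap. Consider a maximal block of consecutive laps of level at most $j$.

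The block starts either at the beginning of the walk or right after a correct lap of level above $j$. In both cases its initial counter is $E\langle\mathbf p\rangle$ for a record $\mathbf p$ with $z_j=0$. It ends either at the end of the walk or right before a correct lap of level above $j$. In both cases its final counter is $E\langle\mathbf p'\rangle$ for a record $\mathbf p'$ with $z_j=1$.

The $z_j$-entry of an increment is $1$ at level $j$ and $0$ at lower levels. By Lemma 4.1(ii), the block contains exactly one lap of level $j$. By Lemma 4.1(i), this lap is consistent.

Hence all laps of level $j$ in the walk are consistent. Their costs are nonnegative, and the incorrect one costs at least $K^j$. Laps of higher level cost $0$. If there are laps of lower level, then by (7) their total cost is at least

$$-2^{n+1}\cdot 2E^3W^2K^{j-1}=-K^j/2.$$

The cost of the walk is therefore positive. □

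**Proposition 4.1** *QWP is PSPACE-hard, even on flowers.*

*Proof* Suppose that $u^f$ is reached in exactly $N$ steps. For $t=0,\dots,N-1$, let $u$ be the vector after $t$ steps and $\rho$ the next rule. Let $z$ be the binary expansion of $t$, and let $j$ be the position of its lowest zero. Traverse the petal $(j,\rho)$, choosing $(u,z,t)$ three times. By induction all these laps are correct, and the final counter is $W$. So the walk is exact and has cost $0$.

Conversely, let an exact walk have cost at most $0$. By Lemma 4.2, all its laps are correct. The first lap chooses the zero record, and each later lap chooses the previous record plus the previous increment. The last increment leads to $(u^f,(1,\dots,1),N)$. Since the chosen records are admissible, their $u$-parts describe a sequence of rule applications from $0$ to $u^f$. □

### 4.2 PSPACE-hardness of BASP

Fix two distinct types. For now, assume that their maximum accelerations differ. Call the type with the larger one *fast* and the other *slow*, and set

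$$\alpha=\frac1{a^{\max}_{\rm fast}},\qquad \beta=\frac1{a^{\max}_{\rm slow}},\qquad \gamma=\frac1{|a^{\min}_{\rm slow}|},\qquad \Delta=\beta-\alpha>0,\qquad \kappa=\beta+\gamma.$$

In this subsection, the constants hidden in $O(\cdot)$ depend only on the two types.

Take an instance of QWP on a flower $H$. Let $Z\ge2$ be an integer that bounds $W$, all gains, and the absolute values of all cost coefficients. Set

$$R=C^2Z^8,\qquad Y=R+W,\qquad \varepsilon=R^{-6},\qquad \Lambda=30000\,ZR^2,$$

where $C$ is a sufficiently large integer depending only on the two types.

The vehicle will accelerate at the full rate, and counter value $x$ will correspond to squared speed $R+x$. Raising the squared speed from $y$ to $y+dy$ takes time $\alpha\,dy/(2\sqrt y)$ on a fast arc. On a slow arc it takes $\Delta\,dy/(2\sqrt y)$ more. The next lemma places five short slow arcs so that this extra time reproduces a given quadratic cost, apart from a term that telescopes along the walk.

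**Lemma 4.3** *For each arc $e$ of $H$, one can compute in polynomial time five disjoint closed intervals in $[0,b_e]$ with the following properties. They have rational endpoints and positive lengths, the first starts at $0$, and the last ends at $b_e$. Their union $J_e$ satisfies, uniformly for $x\in[0,Z]$,*

$$\int_{J_e}\frac{d\xi}{\sqrt{R+x+\xi}}=\varepsilon\Lambda\int_0^{b_e}\frac{d\xi}{\sqrt{R+x+\xi}}+\varepsilon R^{-5/2}\Big(c_e(x)+O(Z^7/R)\Big).$$

The proof is given in Appendix A.

We build the graph $G$ as follows.

- Each arc $e$ of $H$ is replaced by a chain of nine arcs. In order, they correspond to the five intervals of $J_e$, which give slow arcs, and the four gaps between them, which give fast arcs. Lengths are chosen so that the gain of each arc equals the length of its interval or gap.
- A new origin $o$ is joined to $h$ by a fast arc of gain $R$.
- Node $h$ is joined to a new destination $d$ by a slow arc of length
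$$L=\frac12\Big(\frac{\kappa\beta^2}{\Delta^2}-\beta\Big)Y .$$

Let $\bar v=\sqrt{2L/\gamma}$. This is the highest speed from which the vehicle can stop along $(h,d)$. Since $\kappa=\beta+\gamma$ and $\beta>\Delta$, we have $\bar v^2=\chi Y$ for a constant $\chi>1$. For $C$ large, it follows that $\bar v^2\ge Y+1$. All arcs receive the same speed limit, which can be any number not less than $\bar v$.

The paths of $G$ correspond bijectively to the walks of $H$ from $h$ to $h$, including the empty walk. The last arc penalizes walks that are not exact. To quantify this, define

$$f(v)=\sqrt{\kappa(\beta v^2+2L)}-\Delta v .$$

**Lemma 4.4** *Let $0\le v\le\bar v$. The minimum time to traverse $(h,d)$ with initial speed $v$ and final speed $0$ is $f(v)-\alpha v$. If $|v^2-Y|\ge1$, then*

$$f(v)\ge f(\sqrt Y)+C_0R^{-3/2},$$

*where $C_0>0$ depends only on the two types.*

The proof is given in Appendix B. Now set

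$$T_0=f(\sqrt Y)+\Delta\varepsilon\Lambda\big(\sqrt Y-\sqrt R\big),\qquad \eta=\tfrac12\Delta\varepsilon R^{-5/2}.$$

**Proposition 4.2** *Let $C$ be sufficiently large, and let $P$ be the path corresponding to a walk $\pi$.*

(i) *If $\pi$ is exact, then $|T(P)-T_0-\eta\operatorname{cost}(\pi)|\le\eta/8$.*

(ii) *If $\pi$ is not exact, then $T(P)\ge T_0+\eta$.*

*Proof* Let $X$ be the total gain of $\pi$, and let $v$ be the speed at the last visit to $h$ in the optimal profile. At that point $B=\bar v^2$, while $F$ is the smaller of $R+X$ and the squared speed limit. By (1),

$$v^2=\min\{R+X,\bar v^2\}.\tag{8}$$

(i) Up to the last visit to $h$, we have $F\le Y<\bar v^2\le B$. So the vehicle accelerates at the full rate until then, and $v=\sqrt Y$. If $\pi=(e_1,\dots,e_k)$, this part of the motion takes time

$$\alpha\sqrt Y+\frac\Delta2\sum_{i=1}^k\int_{J_{e_i}}\frac{d\xi}{\sqrt{R+x_{i-1}+\xi}} .$$

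Apply Lemma 4.3 to each of the $k\le W\le Z$ terms. The integrals over $[0,b_{e_i}]$ add up to $2(\sqrt Y-\sqrt R)$. Adding the time on the last arc, given by Lemma 4.4, we obtain

$$T(P)=T_0+\eta\big(\operatorname{cost}(\pi)+O(Z^8/R)\big).$$

Since $Z^8/R=C^{-2}$, the claim follows for $C$ large.

(ii) The integer $X$ differs from $W$, and $\bar v^2\ge Y+1$. Hence (8) gives $|v^2-Y|\ge1$. The acceleration never exceeds $1/\alpha$, so reaching speed $v$ from rest takes time at least $\alpha v$. By Lemma 4.4,

$$T(P)\ge f(v)\ge f(\sqrt Y)+C_0R^{-3/2}.$$

On the other hand, $\sqrt Y-\sqrt R\le ZR^{-1/2}$, and so

$$T_0+\eta-f(\sqrt Y)=O(Z^2R^{-9/2})=O(R^{-4}).$$

For $C$ large, this is less than $C_0R^{-3/2}$. □

We can now state the main result.

**Theorem 4.1** *Gap-BASP is PSPACE-complete. For any two fixed distinct types, it remains PSPACE-hard under all of the following restrictions:*

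- *every arc has one of these two types;*
- *all arcs have the same speed limit, and this limit and all lengths are integers;*
- *the graph is planar, has treewidth two, and has a node that lies on every directed cycle.*

*The exact decision problem is PSPACE-hard under the same restrictions.*

*Proof* Membership is Proposition 3.1. For hardness, suppose first that the maximum accelerations differ. Apply the construction above to the instances of Proposition 4.1. The number $\eta$ is rational, because $R$ is a perfect square. In polynomial time, compute a rational $\tau$ with

$$T_0+\eta/8\le\tau\le T_0+\eta/4,$$

and set $\delta=\eta/2$.

If there is an exact walk of cost at most $0$, Proposition 4.2 gives $T^*\le\tau$. Otherwise every exact walk has cost at least $1$, and the same proposition gives $T^*\ge T_0+7\eta/8>\tau+\delta$.

The graph $G$ is obtained from cycles sharing the node $h$ by doubling arcs, subdividing arcs, and attaching two pendant arcs. Thus it is planar and has treewidth two, and every directed cycle contains $h$. Multiplying all lengths by $q^2$ and the speed limit by $q$ multiplies all traveling times by $q$ and leaves the types unchanged. Taking $q$ to be a common denominator, and scaling $\tau$ and $\delta$ accordingly, makes the lengths and the speed limit integers.

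If the two types have the same maximum acceleration, their minimum accelerations differ. Carry out the construction with each type $(a^{\max},a^{\min})$ replaced by $(-a^{\min},-a^{\max})$. Then reverse all arcs, exchange $o$ and $d$, and restore the original types. Running a motion backward in time shows that this preserves the traveling time of every path. □

**Remark 4.1** The proof also works with no speed limits at all. If rational lengths are allowed, the scaling argument lets us prescribe the common speed limit in advance. For example, the problem is PSPACE-hard for the two types $(0.28,-0.18)$ and $(0.14,-0.09)$ m s$^{-2}$ used in the experiments of [3], with speed limit $1.7$ m s$^{-1}$ on every arc.

**Remark 4.2** The reduction uses exponentially large numbers and an exponentially small relative gap. Large numbers are unavoidable unless P = PSPACE, because of the pseudo-polynomial algorithm in [3]. The theorem does not exclude efficient approximation within a fixed relative error. Repetitions are also essential: if arcs may not repeat, Gap-BASP is in NP, as in Remark 2.1.

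## 5 Consequences

### 5.1 Certificates and formulations

Throughout this subsection, instances use only two arbitrary fixed distinct types.

**Corollary 5.1** *Unless NP = PSPACE:*

(i) *neither Gap-BASP nor the exact decision problem is in NP;*

(ii) *no polynomial-time algorithm transforms an instance and a binary tolerance $\delta$ into a mixed-integer linear program whose optimal value is within $\delta$ of $T^*$.*

*Proof* Part (i) follows from Theorem 4.1. For (ii), recall that feasibility of rational mixed-integer linear systems is in NP [7]. Building the program with tolerance $\delta/3$ and asking for a solution of value at most $\tau+\delta/2$ would put Gap-BASP in NP. □

The difficulty is not only that optimal paths are long. It persists when the proposed path is a single arc.

**Corollary 5.2** *It is PSPACE-hard to decide whether a given arc $(o,d)$ is an optimal path.*

*Proof* In the construction of Sect. 4.2, before any reversal, add a slow arc $(o,d)$ of length $(\tau+\delta/2)^2/(2\kappa)$. Choose the common speed limit large enough that it is not reached on this arc. The traveling time of the arc is then $\tau+\delta/2$. So it is optimal if and only if the answer to Gap-BASP is no, and PSPACE is closed under complement. □

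A *straight-line program* describes a path by a list of definitions. Each definition is either a single arc or the concatenation of two earlier definitions. Repeating a sub-path $k$ times takes $O(\log k)$ definitions, so this format covers nested loops with binary multiplicities. The following bound is unconditional.

**Proposition 5.1** *For every $n$ there is an instance with $O(n^2)$ arcs, of size polynomial in $n$, in which every optimal path runs through $2^n-1$ different cycles. Every straight-line program for such a path has at least $2^n-1$ definitions.*

*Proof* Apply both reductions to the rewriting problem with only the empty rule and $u^f=0$. There are $n$ petals with $O(n)$ arcs each. An exact walk of cost $0$ exists, so by Proposition 4.2 every optimal path comes from an exact walk of cost at most $0$. By the proof of Proposition 4.1, its laps choose $t=0,1,\dots,2^n-2$ in turn. They are therefore pairwise different.

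The rest is a standard counting argument for grammars [6]. For each lap, take the lowest node of the derivation tree whose expansion contains it. This node is a concatenation $P'P''$, and the lap begins in $P'$ and ends in $P''$. The lap runs from the last arc of $P'$ that leaves $h$ to the first arc of $P''$ that enters $h$. So the definition determines the lap, and different laps require different definitions. □

### 5.2 Time-dependent problems

Remark 2.2 of [3] suggests using BASP as a subroutine for planning several vehicles. In that setting, other vehicles forbid certain nodes during certain time intervals, as in [2]. One such interval already rules out approximation.

**Corollary 5.3** *Fix two distinct types and a rational $\varrho\ge1$. Suppose that the vehicle may wait, and that arrival at $d$ is forbidden during one given open time interval. Then it is PSPACE-hard to approximate the earliest arrival time within a factor $\varrho$.*

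*Proof* In the instances of Theorem 4.1, forbid the interval $(\tau,2\varrho\tau)$. The earliest arrival time is at most $\tau$ for a yes instance and at least $2\varrho\tau$ for a no instance. □

Finally, consider the minimum-cost path problem in a time-dependent network without waiting, for which NP-hardness is proved in [1]. A path leaves $o$ at time $0$, may repeat arcs, and must reach $d$ within a given horizon. Each arc has a transit time and a cost that depends on the time at which it is entered.

**Corollary 5.4** *Deciding whether such a path has cost at most a given bound is PSPACE-complete when transit times are positive integer constants, costs are convex quadratic polynomials with integer coefficients that are nonnegative at nonnegative times, and all numbers are written in binary.*

*Proof* Membership follows by guessing the arcs one at a time, as in Proposition 3.1. For hardness, take an instance of QWP, with $Z$ as in Sect. 4.2, and set $\Gamma=4Z^4$. Let $o=h$. Give each arc $e$ transit time $b_e$ and cost

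$$c_e(x)+\Gamma\big((x+b_e)^3-x^3\big),$$

which is a quadratic polynomial with positive coefficients. Add an arc $(h,d)$ with transit time $1$ and cost $\Gamma(x-W-\frac32W^2)^2$. Set the horizon to $W+1$.

A feasible path consists of a walk $\pi$ of total gain $X\le W$, followed by $(h,d)$. The cubic terms telescope, and the total cost is

$$\operatorname{cost}(\pi)+\Gamma\big(W^3+\tfrac94W^4\big)+\Gamma(X-W)^2(X+2W+1).$$

Since $|\operatorname{cost}(\pi)|\le3Z^4<\Gamma$, this is at most $\Gamma(W^3+\frac94W^4)$ if and only if $X=W$ and $\operatorname{cost}(\pi)\le0$. □

## 6 Conclusions

We proved that computing the optimal value of BASP within a binary tolerance is PSPACE-complete. The problem is in NP with one type of arc and PSPACE-hard with any two. The source of hardness is that the order in which cycles are traversed affects the traveling time, and this effect suffices to simulate exponentially many tests on the speed.

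Two questions remain open. For the exact decision problem we proved hardness but not membership in PSPACE, since our algorithm does not compare exponentially long sums of square roots exactly. We also do not know whether Corollary 5.4 holds for linear costs.

## Appendix

### A Proof of Lemma 4.3

Write $b=b_e$ and $c_e(x)=c_2x^2+c_1x+c_0$, and let $\xi_k=kb/4$ for $k=0,\dots,4$. We first construct positive weights at these five points, and then replace them by short intervals.

Let $\Phi$ be the linear functional on polynomials in $\xi$ of degree at most four defined by

$$\Phi(1)=c_2,\qquad \Phi(\xi)=-2(c_1-2Rc_2),\qquad \Phi(\xi^2)=\tfrac83(c_0-Rc_1+R^2c_2),\qquad \Phi(\xi^3)=\Phi(\xi^4)=0 .$$

All these values have absolute value at most $8ZR^2$. Let $L_0,\dots,L_4$ be the Lagrange basis polynomials for the points $\xi_k$, and set $\nu_k=\Phi(L_k)$. Then $\Phi(\psi)=\sum_k\nu_k\psi(\xi_k)$ for every polynomial $\psi$ of degree at most four.

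For $b=1$, the sums of the absolute values of the coefficients of $L_0,\dots,L_4$ are $70$, $224$, $280$, $160$ and $35$. For $b>1$ they are no larger. Thus

$$|\nu_k|\le2240\,ZR^2<\tfrac7{90}\Lambda .$$

Let $(\omega_0,\dots,\omega_4)=\frac1{90}(7,32,12,32,7)$ be the weights of Boole's quadrature rule, so that $b\sum_k\omega_k\psi(\xi_k)=\int_0^b\psi$ for the same polynomials. Define

$$m_k=\Lambda b\,\omega_k+\nu_k .$$

Then $m_k>0$ and $\sum_km_k\le2\Lambda b$. Moreover,

$$\sum_km_k\psi(\xi_k)=\Lambda\int_0^b\psi+\Phi(\psi)\qquad\text{whenever }\deg\psi\le4.\tag{9}$$

The five intervals are $I_k=[\xi_k,\xi_k+\varepsilon m_k]$ for $k\le3$, and $I_4=[b-\varepsilon m_4,b]$. Since $R\ge Z^8\ge256$, we have $\varepsilon m_k\le60000\,Z^2R^{-4}<1/8$. The points $\xi_k$ are at least $1/4$ apart, so the intervals are disjoint. Their endpoints are rational and can be computed in polynomial time.

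Fix $x\in[0,Z]$, and put $y=R+x$ and $\varphi(\xi)=(y+\xi)^{-1/2}$. Let

$$\psi(\xi)=y^{-1/2}-\tfrac12y^{-3/2}\xi+\tfrac38y^{-5/2}\xi^2+\cdots$$

be the Taylor polynomial of $\varphi$ of degree four at $0$. By the definition of $\Phi$,

$$\Phi(\psi)=y^{-5/2}\big(c_2y^2+(c_1-2Rc_2)y+c_0-Rc_1+R^2c_2\big)=y^{-5/2}c_e(x).\tag{10}$$

There are three errors to bound. First, $|\varphi-\psi|\le b^5R^{-11/2}$ on $[0,b]$. Together with (9) and (10), this gives

$$\Big|\sum_km_k\varphi(\xi_k)-\Lambda\int_0^b\varphi-y^{-5/2}c_e(x)\Big|\le3\Lambda b^6R^{-11/2}=O(Z^7R^{-7/2}).$$

Second, $|\varphi'|\le R^{-3/2}$ on $[0,b]$, and $I_k$ has length $\varepsilon m_k$ and contains $\xi_k$. Hence

$$\Big|\frac1\varepsilon\int_{J_e}\varphi-\sum_km_k\varphi(\xi_k)\Big|\le\varepsilon R^{-3/2}\sum_km_k^2\le4\varepsilon\Lambda^2b^2R^{-3/2}=O(Z^4R^{-7/2}).$$

Third, $|c_e(x)|\le3Z^3$ and $|y^{-5/2}-R^{-5/2}|\le\frac52ZR^{-7/2}$, so

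$$\big|y^{-5/2}c_e(x)-R^{-5/2}c_e(x)\big|=O(Z^4R^{-7/2}).$$

Adding the three estimates and multiplying by $\varepsilon$ proves the lemma. □

### B Proof of Lemma 4.4

Define $v_p>0$ by

$$\kappa v_p^2=\beta v^2+2L=\beta v^2+\gamma\bar v^2 .$$

Since $\kappa=\beta+\gamma$ and $v\le\bar v$, we have $v\le v_p\le\bar v$. Full acceleration from $v$ to $v_p$, followed by full braking to rest, covers the distance

$$\tfrac12\beta(v_p^2-v^2)+\tfrac12\gamma v_p^2=L$$

and respects the speed limit. No feasible profile lies above this one at any point, so it is optimal. Its duration is

$$\beta(v_p-v)+\gamma v_p=\kappa v_p-\beta v=f(v)-\alpha v .$$

Differentiating $f(v)=\kappa v_p-\Delta v$ gives, on $[0,\bar v]$,

$$f'(v)=\frac{\beta v}{v_p}-\Delta,\qquad f''(v)=\frac{\beta\gamma\bar v^2}{\kappa v_p^3}\ge\frac{\beta\gamma}{\kappa\bar v}.$$

At $v=\sqrt Y$, the choice of $L$ gives $v_p=\beta\sqrt Y/\Delta$, so $f'(\sqrt Y)=0$. If $|v^2-Y|\ge1$, then $|v-\sqrt Y|\ge1/(2\bar v)$, and therefore

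$$f(v)-f(\sqrt Y)\ge\frac{\beta\gamma}{2\kappa\bar v}\big(v-\sqrt Y\big)^2\ge\frac{\beta\gamma}{8\kappa\bar v^3}.$$

Since $\bar v^2=\chi Y\le2\chi R$, we can take $C_0=\beta\gamma/\big(8\kappa(2\chi)^{3/2}\big)$. □
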